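# Learning Bayesian Networks: The BDe Metric Without Likelihood Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the BDe metric, up to a bounded factor, from an assumption much weaker than likelihood equivalence. The assumption, which we call *bounded evidence*, allows data to favor one of two equivalent complete network structures, provided that no sequence of cases makes the Bayes factor unbounded. First, we show that bounded evidence, with parameter independence and modularity, forces the priors to lie within a constant factor of those of a unique BDe metric, apart from two degenerate cases. We require every single case to be possible, but assume neither densities nor positive parameters. Second, we bound the factor. If all Bayes factors between equivalent structures lie between $1/K$ and $K$, then the likelihood of every structure on every database is within a factor $K^7$ of its BDe value. This holds for every $K\ge1$, every number of variables and states, and every sample size. The case $K=1$ gives the theorem of Heckerman, Geiger, and Chickering. Finally, we show that our two-variable constants are optimal, and that no such uniform result holds if Bayes factors are controlled only on average.

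**Keywords:** Bayesian networks, Dirichlet, likelihood equivalence, Bayes factor, BDe metric

## 1 Introduction

To score Bayesian-network structures by their posterior probabilities, a user must supply a parameter prior for each structure. Heckerman, Geiger, and Chickering (1995), herein HGC, showed that a few qualitative assumptions leave little choice. Their main theorem derives the BDe metric from parameter independence, parameter modularity, likelihood equivalence, and some regularity conditions. All priors are then determined by one joint distribution and one equivalent sample size.

Likelihood equivalence requires the Bayes factor between two equivalent structures to equal one on every database. HGC observe that this requirement can be too strong for causal networks. A user may believe that observations carry some information about the direction of an arc, and yet deny that they could ever settle it. The theorem of HGC says nothing about such a user. To our knowledge, neither do its later refinements, which we review in Section 3.

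In this paper, we determine the priors available to this user. Our main result (Theorem 7) says that, outside two degenerate cases, they are the BDe priors multiplied by functions bounded away from zero and infinity. Furthermore, if $\delta$ is the largest range of a log Bayes factor between equivalent structures, then

$$\left|\log p(D|B_s)-\log p_{\rm BDe}(D|B_s)\right|\le \tfrac{10}{3}\,\delta \tag{1}$$

for every structure $B_s$ and database $D$. The number $\delta$ need not be small, and the errors do not accumulate over nodes, parent instances, or cases.

The result has two practical readings. It justifies the BDe metric for a user who accepts likelihood equivalence only approximately. It also shows that tolerating bounded violations of likelihood equivalence does not remove the single equivalent sample size from the Dirichlet exponents.

In Sections 2 and 3, we give background and review earlier work. In Section 4, we introduce bounded evidence. In Section 5, we prove the main result and examine its sharpness. One technical theorem is proved in the Appendix.

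## 2 Background

We consider a domain $U=\{x_1,\ldots,x_n\}$, where $n\ge2$ and $x_i$ has $r_i\ge2$ states. A structure $B_s$ is a directed acyclic graph on $U$, with parent sets $\Pi_i$. Two structures are *equivalent* if they represent the same joint distributions. A structure is *complete* if every two nodes are adjacent. A *case* is an instance of all of $U$, and a *database* is a finite, possibly empty, sequence of cases. We suppress the user's state of information in the notation.

A *prior* is any Borel probability measure on a closed simplex. A point of the simplex is *interior* if all its coordinates are positive. For a vector of counts $N$, we write $|N|=\sum_kN_k$ and $\theta^N=\prod_k\theta_k^{N_k}$, and we let $e_k$ be the $k$th unit vector. The *moment function* of a measure $\nu$ is

$$M_\nu(N)=\int\theta^N\,d\nu .$$

For the Dirichlet distribution with exponents $\alpha_k>0$, it is a constant multiple of $\prod_k\Gamma(N_k+\alpha_k)/\Gamma(|N|+|\alpha|)$.

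For two nonnegative functions, or two measures, define

$$d(f,g)=\inf\{\log (KK'):\ f\le Kg,\ g\le K'f\}.$$

This is the projective metric of Hilbert [Birkhoff, 1957], which Chan and Darwiche (2005) used for sensitivity analysis in Bayesian networks. When $d(f,g)<\infty$, we call $f$ and $g$ *comparable* and write $f\asymp g$. The constants in this notation are uniform in all arguments.

For comparable probability measures, $d(\mu,\nu)=\operatorname{osc}\log(d\mu/d\nu)$, where osc is the essential supremum minus the essential infimum. The following properties are immediate.

- We have $e^{-d(\mu,\nu)}\nu\le\mu\le e^{d(\mu,\nu)}\nu$, and $d$ obeys the triangle inequality.
- The distance between two product measures is the sum of the distances between their factors.
- Applying the same map to both measures cannot increase $d$, and an invertible change of variables preserves it.
- Dirichlet distributions with different exponents are not comparable.

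We also need two standard facts about moments.

**Lemma 1** *For finite measures on a simplex, $\mu\le K\nu$ if and only if $M_\mu\le KM_\nu$. Furthermore, if $\mu$ and $\nu$ are priors and $M_\mu(N)\asymp c(|N|)M_\nu(N)$ for some positive function $c$, then $\mu\asymp\nu$.*

**Proof:** One direction of the first claim is clear. For the other, a continuous function $h\ge0$ is the uniform limit of its Bernstein polynomials $\sum_{|N|=m}h(N/m)\binom mN\theta^N$, whose coefficients are nonnegative. For the second claim, multiply by $\binom mN$ and sum over $|N|=m$ to obtain $c(m)\asymp1$. □

**Lemma 2** *Let $|N|\to\infty$ with $N/|N|\to v$, where $v$ is interior. Suppose that $\theta^v$ has a unique maximizer $\hat\theta$ on the support of $\nu$, and that $\hat\theta$ is interior. Then $M_\nu(N+W)/M_\nu(N)\to\hat\theta^{W}$ for each fixed count vector $W$. If $v$ lies in the support, the hypothesis holds with $\hat\theta=v$.*

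**Proof:** The functions $\theta^{N/|N|}$ converge uniformly to $\theta^v$. Given an open neighborhood $O$ of $\hat\theta$, there are therefore a neighborhood $O'$ and numbers $0<b<b'$ such that these functions are eventually at most $b$ on the support outside $O$, and at least $b'$ on $O'$. The posterior $\theta^N\nu/M_\nu(N)$ gives the complement of $O$ mass at most $(b/b')^{|N|}/\nu(O')$. Thus it converges to the point mass at $\hat\theta$. The last claim holds because $v$ is the unique maximizer over the whole simplex. □

## 3 Characterizations of the BDe Metric: Previous Work

We retain four assumptions of HGC, stated here without densities and without their requirement that parameters be positive.

**Assumption 1 (Multinomial Sample)** *Given a structure and its parameters, the cases are complete and independent. Each is drawn from the network in which $x_i$ has distribution $\Theta_{ij}$ when $\Pi_i$ takes its $j$th instance.*

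**Assumption 2 (Parameter Independence)** *Given a structure, the vectors $\Theta_{ij}$ are mutually independent.*

**Assumption 3 (Parameter Modularity)** *The prior of $\Theta_{ij}$ depends on the structure only through $\Pi_i$.*

**Assumption 4 (Structure Possibility)** *Every complete structure has positive prior probability.*

Every parent set $\Pi$ of $x_i$ occurs in some complete structure. Hence these assumptions supply a prior $\nu_{i|\Pi=j}$ for each $i$, $\Pi$, and $j$. We write

$$\nu_{i|\Pi}=\bigotimes_j\nu_{i|\Pi=j},\qquad \nu_{B_s}=\bigotimes_i\nu_{i|\Pi_i},$$

and let $\mu_{B_s}$ be the prior that $\nu_{B_s}$ induces on the joint distribution $\Theta_U$. If $D$ has counts $N$ over the instances of $U$, then

$$p(D|B_s)=M_{\mu_{B_s}}(N). \tag{2}$$

A *BDe metric* is specified by a number $N'>0$ and a positive distribution $p_0$ on $U$. Its priors, which we mark with a star, are the Dirichlet distributions $\nu^*_{i|\Pi=j}$ with exponents

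$$N'_{ijk}=N'\,p_0(x_i=k,\Pi=j).$$

HGC show that, for complete $B_s$, the prior $\mu^*_{B_s}$ is Dirichlet with exponents $N'p_0$ (their Theorem 3). They also show that every BDe metric satisfies the following assumption (their Theorem 6).

**Assumption 5 (Likelihood Equivalence)** *Equivalent structures assign the same probability to every database.*

Their main theorem is the converse.

**Theorem 3 (HGC, Theorem 9)** *If all parameters are positive and have positive densities, then Assumptions 1 through 5 imply that the metric is BDe.*

The proof rests on a functional equation solved by Geiger and Heckerman (1997), whose regularity was studied further by Járai (1998). Bobecka and Wesołowski (2009) removed the density assumption by working with moments. Massam and Wesołowski (2016) extended the moment approach to families of structures with a decomposable skeleton. These are the results closest to ours, and we borrow from them the use of moments. Each concerns one distribution that factors exactly in several ways. We must instead compare different distributions, each of which factors in only one way.

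Our problem also belongs to the stability theory of functional equations begun by Hyers (1941). In particular, Gselmann and Maksa (2009) proved stability of the parametric fundamental equation of information at parameter zero, a relative of the equation for a three-state Dirichlet density. Their unknown is a function defined at every point. Our unknowns are arbitrary measures, and the existence of densities is part of what we must prove.

## 4 Likelihood Equivalence and Bounded Evidence

We replace Assumption 5 with the following.

**Assumption 6 (Bounded Evidence)** *For any two complete structures $B_{s1},B_{s2}$ and any infinite sequence of cases $C_1,C_2,\ldots$, there is a finite $K$, which may depend on the sequence, such that for all $m$*

$$p(C_1,\ldots,C_m|B_{s1})\le K\,p(C_1,\ldots,C_m|B_{s2}).$$

For example, consider two binary variables $x$ and $y$. Start with the BDe metric whose four joint exponents are $1/2$, and replace the uniform prior of $\theta_x$ by the density $1/2+\theta_x$. On $m$ cases, the Bayes factor for $x\to y$ against $x\leftarrow y$ is $1/2+(N_x+1)/(m+2)$. Thus bounded evidence holds, and likelihood equivalence fails.

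In contrast, if all priors are uniform, as in the K2 metric, the Bayes factor is

$$\frac{(N_y+1)(N_{\bar y}+1)}{(N_x+1)(N_{\bar x}+1)} .$$

It is unbounded when $x$ is always true and $y$ alternates.

In place of the positivity conditions of Theorem 3, we use a condition that permits singular priors and priors that give weight to logical relationships.

**Assumption 7 (Case Possibility)** *Under some complete structure, every database of one case has positive probability.*

To measure the failure of likelihood equivalence, we define the *spread*

$$\delta=\max d(\mu_{B_{s1}},\mu_{B_{s2}}),$$

where the maximum is over equivalent pairs. We let $\delta_c\le\delta$ be the maximum over complete pairs. By Lemma 1 and Equation 2, each of these distances is the length of the range of a log Bayes factor. Thus likelihood equivalence says that $\delta=0$. If all Bayes factors between equivalent structures lie in $[1/K,K]$, then $\delta\le2\log K$.

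**Lemma 4** *Given Assumptions 1 through 4, bounded evidence holds if and only if $\delta_c<\infty$.*

**Proof:** Sufficiency is clear. Conversely, let $\mu_1,\mu_2$ be the joint priors of two complete structures, and suppose that $\mu_1\le K\mu_2$ fails for every $K$. For a set $S$ of instances of $U$, let $\Delta_S$ be the set of joint distributions that are positive exactly on $S$. These finitely many sets partition the simplex. Choose $S$ maximal such that the inequality fails on $\Delta_S$ for every $K$. Then, for some $K_0$, we have $\mu_1\le K_0\mu_2$ on every $\Delta_{S'}$ with $S'\supsetneq S$.

Let $D$ be a database, with counts $N$, whose set of distinct cases is $S$. Because $\theta^N>0$ on $\Delta_S$, the inequality $\theta^N\mu_1\le K\theta^N\mu_2$ also fails for every $K$. Given $K>K_0$, Lemma 1 therefore yields an extension $D'$ of $D$ with $p(D'|B_{s1})>Kp(D'|B_{s2})$.

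This extension has no case outside $S$. Otherwise its likelihood would vanish off the sets $\Delta_{S'}$ with $S'\supsetneq S$, giving $p(D'|B_{s1})\le K_0p(D'|B_{s2})$. Hence we can repeat the construction with $K\to\infty$. The resulting databases are initial segments of one sequence that violates Assumption 6. □

## 5 The BDe Metric from Bounded Evidence

We first show that the priors are comparable to Dirichlet distributions, with no control of the constants. An averaging argument then gives constants that do not depend on the domain.

### 5.1 Priors of Approximate Product Form

The first stage uses the following theorem about a single prior, proved in the Appendix. Its exact counterpart, with equality in Equation 3, is closely related to Johnson's sufficientness postulate [Zabell, 1982].

**Theorem 5** *Let $\nu$ be a prior on a simplex with $r\ge2$ coordinates. Suppose that there are positive functions $\phi,\psi_1,\ldots,\psi_r$ such that*

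$$M_\nu(N)\asymp\phi(|N|)\prod_{k=1}^r\psi_k(N_k). \tag{3}$$

*Then $\nu$ is either an interior point mass or comparable to a Dirichlet distribution.*

### 5.2 Two Variables

Let $x$ and $y$ have $r_x$ and $r_y$ states, indexed by rows $k$ and columns $l$. The structure $x\to y$ has independent priors $\nu_x$ and $\nu_{y|k}$, which induce a prior $\mu_1$ on the table $(\theta_{kl})$. The structure $x\leftarrow y$ has independent priors $\nu_y$ and $\nu_{x|l}$, which induce $\mu_2$. For a table of counts $N$ with row sums $R$ and column sums $C$, we have

$$M_{\mu_1}(N)=M_x(R)\prod_kM_{y|k}(N_{k\cdot}),\qquad M_{\mu_2}(N)=M_y(C)\prod_lM_{x|l}(N_{\cdot l}), \tag{4}$$

where $M_x$ is the moment function of $\nu_x$, and so on.

**Theorem 6** *Suppose that $\delta=d(\mu_1,\mu_2)<\infty$ and that every single case has positive probability. Then one of the following holds.*

*(a) $\mu_1$ and $\mu_2$ are the same interior point mass.*

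*(b) $\mu_1$ and $\mu_2$ are carried by the vertices of the simplex.*

*(c) $\mu_1$ and $\mu_2$ are comparable to a Dirichlet distribution. Its marginal and conditional priors, marked with a star, satisfy*

$$d(\nu_x,\nu_x^*)\le\delta,\qquad \sum_kd(\nu_{y|k},\nu^*_{y|k})\le\frac{r_x}{r_x-1}\,\delta, \tag{5}$$

*and likewise with $x$ and $y$ exchanged.*

**Proof:** *Step 1: either (b) holds or all moments are positive.* Call a table $N$ possible if $M_{\mu_1}(N)>0$, or equivalently $M_{\mu_2}(N)>0$. Tables that occupy one cell are possible by Jensen's inequality.

Let $m\ge2$, and suppose that all tables of total less than $m$ are possible. By Equation 4, all moments of order less than $m$ of all the priors are positive. Thus a table of total $m$ that meets at least two rows is possible exactly when $M_x(R)>0$. One that meets at least two columns is possible exactly when $M_y(C)>0$. Any $R$ and $C$ of total $m$, each with at least two nonzero entries, are the margins of a common table. Consequently, the tables of total $m$ that occupy at least two cells are all possible or all impossible.

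If they are impossible for $m=2$, then the product of any two distinct cell parameters vanishes almost surely, which is (b). Otherwise they are possible for every $m$, by induction. Indeed, $M_{\mu_1}(N)=\sum_{k,l}M_{\mu_1}(N+e_{kl})$, so a possible table with two occupied cells has a possible extension. From now on, we assume that all moments are positive.

*Step 2: each conditional prior satisfies Equation 3.* Because $M_x(1,\ldots,1)>0$, the support of $\nu_x$ contains an interior point $v$. Fix columns $l\ne l'$. Consider the table with a fixed vector $N$ in column $l$, the vector $W=\lfloor Tv\rfloor$ in column $l'$, and zeros elsewhere. By Equation 4, $M_{x|l}(N)$ is within a factor $e^\delta$ of

$$\frac{M_x(W+N)\prod_kM_{y|k}(W_ke_{l'}+N_ke_l)}{M_{x|l'}(W)\,M_y(|W|e_{l'}+|N|e_l)} .$$

By Lemma 2, $M_x(W+N)\sim M_x(W)v^N$ as $T\to\infty$. After this replacement, the expression has the form $h_T(N)=\phi_T(|N|)\prod_k\psi_{k,T}(N_k)$. For each $N$,

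$$\limsup_{T\to\infty}\left|\log M_{x|l}(N)-\log h_T(N)\right|\le\delta .$$

By moving constants and a geometric factor into $\phi_T$, we may take $\psi_{k,T}(0)=1$ and $\psi_{1,T}(1)=1$. Then

$$\phi_T(0)=h_T(0),\qquad\frac{\phi_T(m+1)}{\phi_T(m)}=\frac{h_T(me_2+e_1)}{h_T(me_2)},\qquad\psi_{k,T}(m)=\frac{h_T(me_k)}{\phi_T(m)} .$$

For fixed $m$, these numbers stay bounded away from zero and infinity. A diagonal subsequence gives Equation 3 for $\nu_{x|l}$. The same argument applies to $\nu_{y|k}$. By Theorem 5, each of these priors is an interior point mass or is comparable to a Dirichlet distribution.

*Step 3: the conditional priors are all of one kind.* Under $\mu_2$, the marginal $\Theta_x$ is a convex combination of interior points, and so is interior. The same then holds under $\mu_1$. Thus the table is almost surely positive under both priors.

Suppose that some $\nu_{y|k}$ is comparable to a Dirichlet distribution. For $k'\ne k$ and any $l$, write

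$$\frac{\theta_{kl}}{\theta_{k'l}}=\theta_{y=l|x=k}\cdot\frac{\theta_{x=k}}{\theta_{x=k'}\,\theta_{y=l|x=k'}} . \tag{6}$$

Under $\mu_1$, the two factors are independent and the first is not constant. Hence the ratio is not constant under either prior. The ratio is a function of $\Theta_{x|y=l}$, so no $\nu_{x|l}$ is a point mass. By symmetry, either all conditional priors are point masses or none is.

In the former case, Equation 6 determines every ratio $\theta_{x=k}/\theta_{x=k'}$, and (a) follows. We continue with the latter case.

*Step 4: the exponents agree.* Let $\nu_{y|k}$ and $\nu_{x|l}$ be comparable to the Dirichlet distributions with exponents $\alpha_{k\cdot}$ and $\beta_{\cdot l}$. Put

$$a(R)=\frac{M_x(R)}{\prod_k\Gamma(R_k+|\alpha_{k\cdot}|)},\qquad b(C)=\frac{M_y(C)}{\prod_l\Gamma(C_l+|\beta_{\cdot l}|)} .$$

Equation 4 and Stirling's formula give

$$a(R)\prod_{k,l}(N_{kl}+1)^{\alpha_{kl}-\beta_{kl}}\asymp b(C).$$

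Take the table with $T$ in cell $(k,l)$ and $2T$ elsewhere. Subtracting $T(e_{kl}+e_{k'l'}-e_{kl'}-e_{k'l})$, where $k'\ne k$ and $l'\ne l$, preserves its margins. It empties cell $(k,l)$ and leaves every other entry in $[T,3T]$. Comparing the two tables gives $T^{\alpha_{kl}-\beta_{kl}}\asymp1$, so $\alpha=\beta$.

Now $a(R)\asymp b(C)$ whenever $|R|=|C|$. Hence $a$ and $b$ are comparable to functions of the total alone. By Lemma 1, $\nu_x\asymp\nu_x^*$ and $\nu_y\asymp\nu_y^*$, where the stars refer to the Dirichlet distribution with exponents $\alpha$. Both $\mu_1$ and $\mu_2$ are therefore comparable to that distribution.

*Step 5: the constants.* Let $A,F_k,B,G_l$ be bounded Borel versions of the log densities of $\nu_x,\nu_{y|k},\nu_y,\nu_{x|l}$ with respect to their starred counterparts. Extend each to positive vectors so that it is invariant under scalar multiplication. For a positive table $z$ with margins $R(z)$ and $C(z)$, put

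$$E(z)=A(R(z))+\sum_kF_k(z_{k\cdot})-B(C(z))-\sum_lG_l(z_{\cdot l}).$$

On the simplex, $E=\log(d\mu_1/d\mu_2)$. Thus, for Lebesgue-almost every $z$, the value $E(z)$ lies in a fixed closed interval of length $\delta$.

We average over rescalings of the columns, in the manner of the invariant-mean proofs of Hyers's theorem [Székelyhidi, 1986]. Fix $l_0$. Let $s_{l_0}=1$, and let the other $\log s_l$ be independent and uniform on $[-2L,-L]$. Let $E_L(z)$ be the expectation of $E$ at the table $(z_{kl}s_l)$. By Fubini's theorem, $E_L$ lies almost everywhere in the same interval. As $L\to\infty$, its terms behave as follows.

- The terms $G_l$ are unchanged.
- Each term $F_k$ or $B$ is the average of a bounded function over a cube of side $L$ in logarithmic coordinates, translated by a vector that depends only on $z$. It differs by $O(1/L)$ from the average over the untranslated cube.
- The term $A$ is the average of $A(z_{\cdot l_0}+\sum_{l\ne l_0}s_lz_{\cdot l})$, where $s_l\le e^{-L}$. By continuity of translation in $L^1$, it converges locally in $L^1$ to $A(z_{\cdot l_0})$.

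Thus, after subtracting bounded constants, $E_L$ converges locally in $L^1$ to $A(z_{\cdot l_0})-\sum_lG_l(z_{\cdot l})$. This function has oscillation at most $\delta$. Because the columns vary independently,

$$\operatorname{osc}(A-G_{l_0})+\sum_{l\ne l_0}\operatorname{osc}G_l\le\delta. \tag{7}$$

Choose $l_0$ to minimize $\operatorname{osc}G_{l_0}$. Then $\operatorname{osc}A\le\operatorname{osc}(A-G_{l_0})+\operatorname{osc}G_{l_0}\le\delta$. Alternatively, sum Equation 7 over $l_0$ to obtain $(r_y-1)\sum_l\operatorname{osc}G_l\le r_y\delta$. Exchanging $x$ and $y$ gives the remaining inequalities. □

### 5.3 Arbitrary Domains

We can now prove the main result.

**Theorem 7 (Bounded Evidence and the BDe Metric)** *Given Assumptions 1 through 4, 6, and 7, exactly one of the following holds.*

*(a) There is a positive distribution $p_0$ on $U$ such that each $\nu_{i|\Pi=j}$ is the point mass at $p_0(x_i|\Pi=j)$.*

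*(b) Each $\nu_{i|\Pi=j}$ is carried by the vertices of its simplex.*

*(c) There is a unique BDe metric such that $\nu_{i|\Pi}\asymp\nu^*_{i|\Pi}$ for all $i$ and $\Pi$.*

*In case (c), if $q$ is the number of instances of $\Pi$, then*

$$d(\nu_{i|\Pi},\nu^*_{i|\Pi})\le\begin{cases}\delta_c,&|\Pi|\le n-2,\\[2pt] \dfrac q{q-1}\,\delta_c,&|\Pi|=n-1.\end{cases} \tag{8}$$

*Furthermore, $\delta$ is finite, and*

$$\tfrac12\,\delta\ \le\ \max_{B_s}d(\nu_{B_s},\nu^*_{B_s})\ \le\ \tfrac{10}3\,\delta. \tag{9}$$

*In particular, Equation 1 holds for every structure and every database.*

**Proof:** We begin with the clustering device from Theorem 8 of HGC. Fix $i$, and regard $X=U\setminus\{x_i\}$ as one variable. Fix an ordering of $X$, and consider the two complete structures that place $x_i$ last and first. In the former, $\Theta_X$ and the vectors $\Theta_{x_i|X=j}$ are independent. In the latter, $\Theta_{x_i}$ and the vectors $\Theta_{X|x_i=k}$ are functions of disjoint collections of parameters, and so are also independent. By Lemma 4 and Assumption 7, Theorem 6 applies. Because $\delta_c<\infty$, the resulting alternative holds for the joint prior of every complete structure, with the same point mass or Dirichlet distribution.

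Consider any $i,\Pi$ and a complete structure in which $x_i$ has parents $\Pi$. In alternatives (a) and (c) of Theorem 6, $\Theta_U$ is almost surely interior, so the parameters of $x_i$ are obtained from it by conditioning. This gives (a) and (c) here. Uniqueness holds because distinct Dirichlet distributions are not comparable. In alternative (b), two different cases cannot occur together. The event that two cases both have $\Pi=j$ has positive probability and is independent of $\Theta_{ij}$. Hence $\Theta_{ij}$ is almost surely a vertex, which gives (b).

Assume (c). The second line of Equation 8 is the second inequality of Equation 5, applied to $X$ and $x_i$.

For the other bounds, take $y\notin\Pi\cup\{x_i\}$. For each instance $j$ of $\Pi$, the two orientations of the arc between $x_i$ and $y$, with common parents $\Pi$, give two priors on the table $\Theta_{x_i,y|\Pi=j}$. Both are comparable to the Dirichlet distribution with exponents $N'p_0(x_i=k,y=l,\Pi=j)$. Let $\delta(x_i,y|\Pi)$ be the sum over $j$ of the distances between these two priors. Summing the first inequality of Equation 5 over $j$ gives

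$$d(\nu_{i|\Pi},\nu^*_{i|\Pi})\le\delta(x_i,y|\Pi). \tag{10}$$

Now suppose that a structure $B'$ has several arcs $x_i\to y$ with the following properties: the arcs share no nodes, each joins consecutive nodes of a fixed topological ordering, and the parents of $y$ are $x_i$ together with the parents $\Pi$ of $x_i$. Reversing all these arcs gives an equivalent structure $B''$.

We can parameterize both structures by the tables $\Theta_{x_i,y|\Pi=j}$ and the parameters of the unpaired nodes. These components are independent under both priors, and the unpaired nodes have the same priors in both. Moreover, the map from the components to $\Theta_U$ is the same for both structures, and it is invertible on positive parameters by conditioning. Therefore,

$$d(\mu_{B'},\mu_{B''})=\sum_{\text{reversed arcs}}\delta(x_i,y|\Pi). \tag{11}$$

Apply Equation 11 to a single arc in a complete structure whose ordering begins $\Pi,x_i,y$. With Equation 10, this proves the first line of Equation 8.

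Next, take any $B_s$, number its nodes in topological order, and put $\epsilon_i=d(\nu_{i|\Pi_i},\nu^*_{i|\Pi_i})$. Let $I$ be either the odd or the even indices less than $n$. Construct $B'$ as follows. For $i\in I$, give $x_i$ the parents $\Pi_i$ and give $x_{i+1}$ the parents $\Pi_i\cup\{x_i\}$. Give any remaining node no parents. Reversing all the arcs $x_i\to x_{i+1}$ with $i\in I$, we obtain from Equations 10 and 11

$$\sum_{i\in I}\epsilon_i\le d(\mu_{B'},\mu_{B''})\le\delta .$$

Thus $\sum_{i<n}\epsilon_i\le2\delta$. If $n\ge3$, a set of $n-1$ parents has at least four instances, so Equation 8 gives $\epsilon_n\le\frac43\delta$. If $n=2$, Equation 8 gives $\epsilon_1+\epsilon_2\le3\delta$ directly. Since $d(\nu_{B_s},\nu^*_{B_s})=\sum_i\epsilon_i$, the upper bound in Equation 9 follows. Integrating the likelihood of $D$ against the two priors gives Equation 1.

Finally, equivalent structures have the same starred joint prior, by likelihood equivalence of the BDe metric and Lemma 1. Also, $d(\mu_{B_s},\mu^*_{B_s})\le d(\nu_{B_s},\nu^*_{B_s})<\infty$. The triangle inequality gives the lower bound in Equation 9 and shows that $\delta$ is finite. □

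In case (a), the user already knows all the parameters. In case (b), the user is certain that all cases will be identical. Either possibility is excluded if even one prior $\nu_{i|\Pi=j}$ has a density. Setting $\delta=0$, we recover Theorem 3.

The last paragraph of the proof also shows that any priors of the form (c) satisfy bounded evidence. Thus (c) describes exactly the nondegenerate priors that satisfy our assumptions. For example, given the other assumptions, some sequence of cases produces unbounded evidence if one prior is a Dirichlet distribution truncated to a proper closed subset, or a nontrivial mixture of a Dirichlet distribution and a point mass. The same is true if all priors are Dirichlet but their exponents are not of the BDe form.

Because Theorem 7 allows arbitrary measures, it yields a statement about databases of bounded size that is uniform over priors.

**Corollary 8** *Fix $U$, an integer $m$, and numbers $\kappa,\eta>0$ and $\delta_0\ge0$. There is an integer $m'$ with the following property. Suppose that Assumptions 1 through 4 hold, and that complete structures give every two-case database probability at least $\kappa$. If the spread computed over databases of at most $m'$ cases is at most $\delta_0$, then some BDe metric satisfies*

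$$|\log p(D|B_s)-\log p_{\rm BDe}(D|B_s)|\le\tfrac{10}3\delta_0+\eta$$

*for all structures and all databases of at most $m$ cases.*

**Proof:** Otherwise, choose a counterexample for each $m'$. Along a subsequence, the finitely many priors $\nu_{i|\Pi=j}$ converge weakly, so every likelihood converges. The limit has spread at most $\delta_0$ and gives all two-case databases positive probability under complete structures. It therefore falls under (a) or (c), and all its likelihoods are positive. In case (c), use the metric of Theorem 7. In case (a), use the BDe metric with the same $p_0$ and with $N'$ so large that the error on at most $m$ cases is below $\eta/2$. Either metric works for all late terms of the subsequence, a contradiction. □

### 5.4 Sharpness of the Constants

Both constants in Equation 5 are optimal for tables of every size. For the first, start from BDe priors and alter only $\nu_x$. Then $\delta=d(\nu_x,\nu^*_x)$.

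For the second, fix $\eta>0$ and $0<t_0<1$. Let $F(t)=\eta$ for $t>t_0$ and $F(t)=0$ otherwise. Multiply each $\nu^*_{y|k}$ by $e^{F(\theta_{y=1|x=k})}$, multiply $\nu_y^*$ by $e^{F(\theta_{y=1})}$, and normalize. Up to an additive constant,

$$\log\frac{d\mu_1}{d\mu_2}=\sum_kF(\theta_{y=1|x=k})-F(\theta_{y=1}).$$

The marginal $\theta_{y=1}$ lies between the smallest and largest of the conditionals, and $F$ is monotone. Hence this expression lies in $[0,(r_x-1)\eta]$, and $\delta\le(r_x-1)\eta$. The sum in Equation 5 equals $r_x\eta$, so equality holds there.

Now take $r_x=2$ and let $t_0\to1$. The normalizing constants tend to one, so by Lemma 1 the supremum of the left side of Equation 1 tends to $2\delta$. Every other BDe metric has unbounded error. The best universal constant in Equation 1 therefore lies between $2$ and $10/3$. We have not determined its exact value.

### 5.5 Limits on Weakening the Assumptions

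Case possibility cannot simply be dropped. If $y=x$ with certainty, then any common prior for $\theta_x$ and $\theta_y$ satisfies likelihood equivalence.

Nor can $\delta_c$ replace $\delta$ in the upper bound of Equation 9. Alter each parentless prior of a BDe metric by distance $\eta$. A complete structure has one root, so $\delta_c\le2\eta$. The prior of the empty structure, however, has moved by $n\eta$.

Finally, suppose that we require only that *typical* databases be uninformative. For two binary variables, let $H$ be a positive continuous density on $[0,1]$ with mean $1/2$ and nonzero third central moment. Start from the Dirichlet distribution with exponent $1$ on the two cells where $x=y$, and exponent $\eta$ on the other two. Multiply it by $H(\theta_x)$ to obtain $\mu_1$, and by $H(\theta_y)$ to obtain $\mu_2$, normalizing each. These priors have positive densities and satisfy parameter independence in their respective structures.

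As $\eta\to0$, we have $\theta_x-\theta_y\to0$ in probability. Thus the total variation distance between $\mu_1$ and $\mu_2$ tends to zero. So does the distance between the two distributions of the database, uniformly in its size.

Nonetheless, the prior of $\theta_x$ tends to $H$. A beta distribution with mean $p$ and equivalent sample size $N'$ has third central moment

$$\frac{2p(1-p)(1-2p)}{(N'+1)(N'+2)},$$

which tends to zero as $p\to1/2$, uniformly in $N'$. Consequently, the metric stays bounded away from all BDe metrics, even on databases of three cases. No bound that is uniform over priors can therefore hold with total variation in place of the spread.

## 6 Summary

We have shown that the BDe metric is forced, up to a bounded factor and apart from two degenerate cases, when likelihood equivalence is weakened to bounded evidence. The densities and positive parameters assumed by HGC follow as conclusions. We have also shown that the distance to the BDe priors and the failure of likelihood equivalence determine each other to within the constants $1/2$ and $10/3$, in every domain. Two questions remain open: the best constant in Equation 1, and an explicit value for $m'$ in Corollary 8.

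## Appendix

Here we prove Theorem 5. We use two classical results.

*Hyers's theorem* [Hyers, 1941]. Let $h$ be a real function on the nonnegative integers or the nonnegative reals, bounded on bounded sets. If $h(s+t)-h(s)-h(t)$ is bounded, then $h(t)-ct$ is bounded for some $c$. (The limit of $2^{-k}h(2^kt)$ is additive and within a constant of $h$. It is locally bounded, and hence linear.)

*Bernstein's theorem* [Feller, 1971, Section XIII.4]. A smooth function $Y$ on $(0,\infty)$ with $(-1)^kY^{(k)}\ge0$ for all $k\ge0$ is the Laplace transform of a positive measure on $[0,\infty)$.

We first treat two coordinates. In the next two lemmas, $\nu$ is a prior on $[0,1]$ such that

$$M(a,b)\equiv\int\theta^a(1-\theta)^b\,d\nu\ \asymp\ \phi(a+b)\,\psi_1(a)\,\psi_2(b) \tag{12}$$

for positive functions $\phi,\psi_1,\psi_2$.

**Lemma 9** *Either $\nu$ is an interior point mass, or its support is $[0,1]$.*

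**Proof:** Let $S$ be the part of the support in $(0,1)$. It is nonempty because $M(1,1)>0$. Put $R_k(a,b)=M(a+k,b)/M(a,b+k)$. By Equation 12, there is one constant $K$ such that, for all $k,a,a',b,b'$,

$$\frac{R_k(a',b)}{R_k(a,b)}\le K\,\frac{R_k(a',b')}{R_k(a,b')} . \tag{13}$$

Write $\omega(p)=p/(1-p)$. If $p\in S$ and $a,b\to\infty$ with $a/b\to\omega(p)$, then Lemma 2 gives $R_k(a,b)\to\omega(p)^k$.

Suppose that $S\ne(0,1)$. Some component of $(0,1)\setminus S$ has an endpoint $\hat p\in S$. For $p$ in that component, the function $\theta^p(1-\theta)^{1-p}$ increases up to $p$ and decreases afterward. If $p$ is close enough to $\hat p$, its value at $\hat p$ exceeds its value at the other endpoint, so $\hat p$ is its unique maximizer on the support. By Lemma 2, there is an open interval $J$ such that $R_k(a,b)\to\omega(\hat p)^k$ whenever $a,b\to\infty$ and $a/b$ converges to a point of $J$.

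Suppose also that $S$ contains points $p_1<p_2$. Fix $\xi\in J$, and choose an integer $L$ so large that $h=(\omega(p_2)/\omega(p_1))^{1/L}$ satisfies $h\xi\in J$. Put $a_l=\lfloor\omega(p_1)h^lT\rfloor$. For $0\le l<L$, apply Equation 13 with

$$a=a_l,\qquad a'=a_{l+1},\qquad b=T,\qquad b'=\lfloor a_l/\xi\rfloor .$$

As $T\to\infty$, each right side tends to $K$. Multiplying these inequalities gives $(\omega(p_2)/\omega(p_1))^k\le K^L$ for every $k$, which is impossible.

Thus $S=\{p\}$ for some $p$. For $b\ge1$, we have $R_1(1,b)=\omega(p)$. Equation 13 with $a=0$ and $k=a'=b'=1$ shows that $R_1(0,b)$ is bounded away from zero. An atom at $0$ would give $R_1(0,b)\le(1-p)^b/\nu(\{0\})\to0$. Hence there is no atom at $0$, and by symmetry none at $1$. □

**Lemma 10** *If the support of $\nu$ is $[0,1]$, then there are $\gamma,\alpha_1,\alpha_2>0$ such that*

$$\psi_i(k)\asymp\gamma^k\,\Gamma(k+\alpha_i)\quad(i=1,2),\qquad\phi(k)\asymp\frac{\gamma^{-k}}{\Gamma(k+\alpha_1+\alpha_2)} .$$

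**Proof:** The idea is to magnify the prior near an endpoint, as in Tauberian arguments, and to show that the limit is approximately invariant under scaling. We may take $\psi_1(0)=\psi_2(0)=1$.

For positive quantities that depend on a parameter tending to infinity, write $X\approx X'$ if $\limsup|\log(X/X')|$ is bounded by a number depending only on the constants in Equation 12. The integers $k,l$ below are held fixed in each limit, and the bound does not depend on them.

*Step 1: scaling relations.* For real $t\ge1$, define

$$\Phi_t(k)=t^k\,\frac{\phi(\lfloor t\rfloor+k)}{\phi(\lfloor t\rfloor)} .$$

Let $t,t'\to\infty$ with $t'/t$ in a compact subset of $(0,\infty)$, and put $a=\lfloor\min(t,t')/2\rfloor$. Lemma 2, applied along subsequences on which $a/t$ converges, gives

$$\frac{M(a+k,\lfloor t\rfloor-a)}{M(a,\lfloor t\rfloor-a)}\sim\left(\frac at\right)^k .$$

By Equation 12, $\Phi_t(k)\approx a^k\psi_1(a)/\psi_1(a+k)$. The same holds for $t'$, so

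$$\Phi_{t'}(k)\approx\Phi_t(k). \tag{14}$$

The bound here does not depend on the compact set. Because $\Phi_t(k+l)=\Phi_t(l)\,\Phi_{t+l}(k)\,(t/(t+l))^k$, we also have

$$\Phi_t(k+l)\approx\Phi_t(k)\,\Phi_t(l). \tag{15}$$

Let $\tau=-\log(1-\theta)$. With integrals taken over $[0,1)$, define for $t>0$

$$Z(t)=\int e^{-t\tau}d\nu,\qquad m_k(t)=\frac1{Z(t)}\int(t\tau)^ke^{-t\tau}d\nu .$$

The measure $\theta^k(1-\theta)^{\lfloor t\rfloor-1}\nu$, once normalized, concentrates at $0$ as $t\to\infty$, because $\nu$ gives positive mass to every interval $(0,\epsilon)$. Both $\int\tau^ke^{-t\tau}d\nu$ and $M(k,\lfloor t\rfloor)$ are integrals against this measure of functions that are bounded and tend to $1$ at $\theta=0$, uniformly in $t$. Their ratio therefore tends to one. Equation 12 now gives

$$m_k(t)\approx\psi_1(k)\,\Phi_t(k). \tag{16}$$

Differentiating under the integral gives

$$\frac{d\log m_k}{d\log t}=k+m_1-\frac{m_{k+1}}{m_k}. \tag{17}$$

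*Step 2: we show that $0<\liminf_t\Phi_t(1)<\infty$.* We have

$$\frac{\psi_1(2k)}{\psi_1(k)^2}\,\frac{\psi_2(2k)}{\psi_2(k)^2}\ \asymp\ \frac{M(2k,0)\,M(0,2k)}{M(k,k)^2}\ \ge\ 16^k\left(\tfrac23\right)^{4k}\nu([0,\tfrac13])\,\nu([\tfrac23,1]),$$

and the right side tends to infinity. Exchanging the two coordinates does not alter $\Phi_t$. Thus, in this step, we may assume that $\psi_1(2k)/\psi_1(k)^2$ is unbounded. By Equations 15 and 16, we can then fix $k\ge1$ such that $m_{2k}(t)\ge2m_k(t)^2$ for all large $t$.

By the Cauchy–Schwarz inequality, the ratios $m_{l+1}/m_l$ are nondecreasing in $l$. Hence, for large $t$,

$$\left(\frac{m_{2k}}{m_{2k-1}}\right)^k\ge\frac{m_{2k}}{m_k}\ge2m_k\ge2m_1^k .$$

Equation 17 yields

$$\frac{d\log m_{2k-1}}{d\log t}\le2k-1-(2^{1/k}-1)\,m_1 .$$

If $m_1(t)\to\infty$, then $m_{2k-1}$ is eventually decreasing, contrary to $m_{2k-1}\ge m_1^{2k-1}$. Thus $\liminf m_1<\infty$.

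In the other direction, Equations 15 and 16 give a constant $K$ such that $m_2\le Km_1^2$ for large $t$. By Equation 17, $m_1$ is then increasing whenever it is less than $1/K$. Thus $\liminf m_1>0$. Equation 16 transfers both conclusions to $\Phi_t(1)$.

*Step 3: passage to a limit.* By Step 2, Equation 15, and a diagonal argument, there is a sequence $T_j\to\infty$ along which each $\Phi_{T_j}(k)$ has a positive finite limit $\Phi(k)$. We have $\Phi(k+l)\asymp\Phi(k)\Phi(l)$. By Hyers's theorem, $\Phi(k)\asymp\gamma^{-k}$ for some $\gamma>0$.

Put $u(k)=\gamma^{-k}\psi_1(k)$. Equations 14 and 16 give $m_k(sT_j)\approx u(k)$, uniformly for $s$ in compact subsets of $(0,\infty)$. The functions $Z_j(s)=Z(sT_j)/Z(T_j)$ satisfy

$$Z_j(1)=1,\qquad(-s)^kZ_j^{(k)}(s)=m_k(sT_j)\,Z_j(s).$$

The case $k=1$ bounds $\log Z_j$ on compact sets, and the general case then bounds each derivative there. By the Arzelà–Ascoli theorem, a subsequence converges locally, with all derivatives, to a positive smooth function $Y$ with $Y(1)=1$. Uniformly in $k\ge0$ and $s>0$,

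$$Y_k(s)\equiv(-s)^kY^{(k)}(s)\asymp u(k)\,Y(s). \tag{18}$$

By Bernstein's theorem, $Y$ is a Laplace transform. For $0<p\le1$, expanding the exponential in a series of nonnegative terms gives

$$Y(ps)=\sum_{k\ge0}\frac{(1-p)^k}{k!}\,Y_k(s).$$

By Equation 18, $Y_k(s)\asymp Y_k(1)Y(s)$. Hence $Y(ps)\asymp Y(p)Y(s)$. Applying Hyers's theorem to $\log Y(e^{-t})$, we find a real $\alpha_1$ such that $Y(s)\asymp s^{-\alpha_1}$ on $(0,1]$.

*Step 4: averaging.* Let $W_k(s)=s^{\alpha_1}Y_k(s)$. Then $W_k(s)\asymp u(k)$, uniformly in $k$ and $s\in(0,1]$, and

$$\frac{dW_k}{d\log s}=(k+\alpha_1)\,W_k-W_{k+1}.$$

Average this identity over $\log s\in[-L,0]$. As $L\to\infty$, the average of the left side tends to zero, because $W_k$ is bounded. Along a subsequence, the average of each $W_k$ converges to a number $w_k$. These limits satisfy

$$w_k\asymp u(k),\qquad w_{k+1}=(k+\alpha_1)\,w_k .$$

Because $w_0$ and $w_1$ are positive, $\alpha_1>0$. Hence $u(k)\asymp\Gamma(k+\alpha_1)$, which is the claim for $\psi_1$.

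Repeat Steps 3 and 4 with the coordinates exchanged, using the same $T_j$, $\Phi$, and $\gamma$. This gives the claim for $\psi_2$. Finally, substitute both claims in Equation 12, multiply by $\binom{a+b}a$, and sum over $a+b=k$. The result is $1\asymp\phi(k)\gamma^k\Gamma(k+\alpha_1+\alpha_2)$. □

**Proof of Theorem 5:** Fix a coordinate $i$. Expanding $(1-\theta_i)^b=(\sum_{k\ne i}\theta_k)^b$ and using Equation 3, we obtain

$$\int\theta_i^a(1-\theta_i)^b\,d\nu\asymp\phi(a+b)\,\psi_i(a)\,\tilde\psi_i(b)$$

for a positive function $\tilde\psi_i$. Thus Lemmas 9 and 10 apply to the law of each $\theta_i$, and the function $\phi$ is the same for all $i$.

If $\theta_i$ is constant, comparing $a=1$ with $a=0$ shows that $\phi(b+1)/\phi(b)$ is bounded away from zero. If $\theta_i$ is not constant, Lemmas 9 and 10 show that this ratio tends to zero. Hence either all coordinates are constant or none is. In the former case, $\nu$ is an interior point mass.

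In the latter case, Lemma 10 gives $\psi_i(k)\asymp\gamma^k\Gamma(k+\alpha_i)$ with $\alpha_i>0$. The number $\gamma$ is common to all $i$, because $\gamma^{-1}=\lim_k(k!\,\phi(k))^{1/k}$. By Equation 3, $M_\nu(N)$ is comparable to a function of $|N|$ times the Dirichlet moment function with exponents $\alpha_1,\ldots,\alpha_r$. Lemma 1 completes the proof. □

## Notation

| Symbol | Meaning |
|---|---|
| $\nu_{i\mid\Pi=j}$ | Prior for the distribution of $x_i$ given instance $j$ of parents $\Pi$ |
| $\nu_{i\mid\Pi}$, $\nu_{B_s}$ | Priors for all parameters of a node and of a structure |
| $\mu_{B_s}$ | Prior induced by $B_s$ on the joint distribution |
| $\nu^*$, $\mu^*$ | The corresponding priors of a BDe metric |
| $M_\nu$ | Moment function of $\nu$ |
| $d$, $\asymp$ | Projective distance, and equality up to a bounded factor |
| $\delta$, $\delta_c$ | Spread over equivalent structures and over complete structures |
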